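# BALL RELAXATIONS FOR STRONGLY CONVEX SPLIT FEASIBILITY PROBLEMS: UNKNOWN MODULI AND AN EXACT CONDITION ON THE WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the ball-relaxed method of Taddele, Kumam, Gibali and Kumam for consistent multiple-sets split feasibility problems with multiple output sets in real Hilbert spaces. For strongly convex constraint functions whose subdifferentials are bounded on bounded sets, we strengthen their convergence theorem in two ways. First, the moduli of strong convexity need not be known. The balls may be built with arbitrary curvature parameters, so they need not contain the constraint sets, provided the supremum of the relaxation parameters is below an explicit bound. This bound exceeds 1 and is sharp whenever it is less than 2. Second, under this bound, we find the necessary and sufficient condition on the weights and anchoring parameters for strong convergence to the minimum-norm solution of every such problem. In particular, any order in which each constraint recurs infinitely often is admissible, if the anchoring is slowed down accordingly.

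**Keywords.** Ball relaxation; Minimum-norm solution; Split feasibility problem; Strong convergence; Unrestricted control.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

## 1. Introduction

Censor and Elfving [7] introduced the split feasibility problem, which asks for a point of a closed convex set $C$ whose image under a bounded linear operator $T$ lies in a closed convex set $Q$. Versions with several sets and with several operators followed in [8] and [14]. We consider the version of Taddele et al. [16]. Given real Hilbert spaces $H,H_1,\dots,H_M$ and bounded linear operators $T_j:H\to H_j$, find

$$x^*\in\Omega:=\Big(\bigcap_{i=1}^N C_i\Big)\cap\Big(\bigcap_{j=1}^M T_j^{-1}(Q_j)\Big),\tag{1.1}$$

where $N,M\ge1$, and $C_i=\{c_i\le0\}$ and $Q_j=\{q_j\le0\}$ are sublevel sets of convex functions.

The basic method for the two-set problem is Byrne's CQ-algorithm [5],

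$$x_{n+1}=P_C\big(x_n-\tau_nT^*(\mathrm{Id}-P_Q)Tx_n\big).$$

Yang [18] replaced $C$ and $Q$ by half-spaces, and López et al. [12] found step-sizes that do not involve $\|T\|$. For strongly convex functions, Yu et al. [19] used balls in place of half-spaces. For (1.1), these balls are

$$C^*_{i,n}=\Big\{x: c_i(x_n)+\langle\xi_{i,n},x-x_n\rangle+\frac{\lambda_i}{2}\|x-x_n\|^2\le0\Big\},\tag{1.2}$$

$$Q^*_{j,n}=\Big\{y: q_j(T_jx_n)+\langle\eta_{j,n},y-T_jx_n\rangle+\frac{\varpi_j}{2}\|y-T_jx_n\|^2\le0\Big\},\tag{1.3}$$

with $\xi_{i,n}\in\partial c_i(x_n)$ and $\eta_{j,n}\in\partial q_j(T_jx_n)$. Taddele et al. [16] proposed the iteration

$$x_{n+1}=\sum_{i=1}^N\delta_i^nP_{C^*_{i,n}}\Big((1-\alpha_n)\Big(x_n-\tau_n\sum_{j=1}^M\beta_jT_j^*(\mathrm{Id}-P_{Q^*_{j,n}})T_jx_n\Big)\Big),\tag{1.4}$$

where $\tau_n$ is a self-adaptive step-size with relaxation parameter $\rho_n\in(0,2)$. Their main theorem [16, Theorem 3.1] states that $x_n\to P_\Omega0$ if $\Omega\ne\emptyset$, the subdifferentials are bounded on bounded sets, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, and

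(a) $c_i$ is $\lambda_i$-strongly convex and $q_j$ is $\varpi_j$-strongly convex;

(b) $\delta_i^n$, $\beta_j$ and $\rho_n(2-\rho_n)$ are bounded away from zero.

By (a), balls can be used only when lower bounds for the moduli are known. By (b), every constraint must be processed at every step.

The closest results we know have related restrictions. The outer approximation methods of Gibali et al. [11] and Cegielski et al. [6] use sets that contain the solution set, and their intermittent controls have bounded gaps. The strong convergence theorem for split problems [6, Theorem 3.1], which allows more general operators than ours, also assumes a closed range and bounded regularity. Balls that are not outer approximations appear in the moving balls methods [3, 15], where the constraints are smooth and the curvature is tied to the Lipschitz constants of their gradients. For methods without an anchor, unrestricted orders go back to Amemiya and Ando [2] and Dye and Reich [9, 10], who obtained weak convergence. Aharoni and Censor [1] treated vanishing weights in finite dimensions.

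Our aim is to remove both (a) and (b). We also let the output weights $\beta_j^n$ vary with $n$. For consistent problems with strongly convex constraints and subdifferentials bounded on bounded sets, we prove the following.

1. Arbitrary $\lambda_i,\varpi_j\ge0$ may be used, with an empty ball replaced by its centre. We only need $\sup_n\rho_n<2/(1+\sqrt{1-\kappa})$, where $\kappa\in(0,1]$ measures how much the output moduli are overestimated. Thus $\rho_n\le1$ always qualifies. The bound is sharp for each $\kappa\in(0,1)$.

2. Under this bound, the method converges strongly to $P_\Omega0$ on all such problems if and only if $\sum_n\alpha_n=\infty$ and
$$\lim_{s\to\infty}\ \sup_{t\ge s}\ \frac{\alpha_s+\dots+\alpha_t}{1+w_s+\dots+w_t}=0\tag{1.5}$$
for each of the $N+M$ sequences $w_n=\delta_i^n$ and $w_n=\rho_n(\beta_j^n)^2$.

No bounded gaps, closed ranges or constraint qualifications are required. The convergence theorem also covers merely convex functions, with half-spaces for the merely convex input constraints, if $H$ is finite-dimensional or the weights $\delta_i^n,\beta_j^n$ are bounded away from zero. It therefore contains [16, Theorem 3.1], including the case of zero moduli.

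Section 2 collects the tools. Section 3 contains the algorithm, its convergence theorem and the converse. Section 4 gives examples.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. An *interval* $I=[s,t]$ is a nonempty finite set of consecutive nonnegative integers. For a real sequence $\{w_n\}$ and a finite set $I$, we put $w(I)=\sum_{n\in I}w_n$.

The following facts can be found in [4]. The projection onto a nonempty closed convex set $C$ satisfies

$$\langle x-P_Cx,\ y-P_Cx\rangle\le0,\qquad y\in C.\tag{2.1}$$

If $\phi$ is $\mu$-strongly convex, where $\mu=0$ means convex, then

$$\phi(b)\ge\phi(a)+\langle\zeta,b-a\rangle+\frac\mu2\|a-b\|^2,\qquad\zeta\in\partial\phi(a).\tag{2.2}$$

An everywhere subdifferentiable convex function is weakly lower semicontinuous.

In this section, $\phi$ is a real-valued $\mu$-strongly convex function on a Hilbert space $X$, with $\mu\ge0$ and $\{\phi\le0\}\ne\emptyset$.

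**Definition 2.1.** Given $a\in X$, $\zeta\in\partial\phi(a)$ and $\lambda\ge0$, put

$$\ell(y)=\phi(a)+\langle\zeta,y-a\rangle,\qquad h(y)=\ell(y)+\frac\lambda2\|y-a\|^2.$$

The *model set* $B$ is $\{h\le0\}$ if this set is nonempty, and $\{a-\zeta/\lambda\}$ otherwise.

If $\lambda\le\mu$, then $\{h\le0\}\supseteq\{\phi\le0\}$ by (2.2), so the second case requires $\lambda>\mu$. A similar convention for empty balls is used in [15]. The next lemma takes the place of the inclusion $B\supseteq\{\phi\le0\}$, which may fail when $\lambda>\mu$.

**Lemma 2.1.** *Let $u\in X$, $v=P_Bu$ and $r=u-v$. There is $\omega\ge0$ such that*

$$r=\omega\big(\zeta+\lambda(u-a)\big),\qquad\lambda\omega\le1,\qquad\omega h(v)\ge0.\tag{2.3}$$

*Let $\phi(b)\le0$ and $e=\omega\big(h(v)-\ell(b)\big)$. Then:*

(1) $2e\ge\mu\omega\|a-b\|^2$, *and*
$$\|v-b\|^2=(1-\lambda\omega)\big(\|u-b\|^2-\|r\|^2\big)+\lambda\omega\|a-b\|^2-2e;$$

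(2) $\phi(a)\le\big(\|\zeta\|+\lambda\|a-b\|\big)\|v-a\|$;

(3) *if $u=a$, $\kappa\in[0,1]$ and $\kappa\lambda\le\mu$, then*
$$\langle r,a-b\rangle=\Big(1-\frac{\lambda\omega}2\Big)\|r\|^2+e\ \ge\ \frac{\|r\|^2}{1+\sqrt{1-\kappa}}.$$

*Proof.* If $u\in B$, take $\omega=0$. Otherwise $h(v)\ge0$, because either $v$ is a boundary point of $\{h\le0\}$ or $h$ is positive everywhere. If $\lambda=0$, then $B$ is a half-space with outer normal $\zeta$. If $\lambda>0$, then $B$ is a ball, possibly of radius zero, with centre $o=a-\zeta/\lambda$, so $r=\lambda\omega(u-o)$ with $0<\lambda\omega\le1$. This proves (2.3).

(1) The inequality follows from (2.2) and (2.3). The function $\psi(y)=(1-\lambda\omega)\|y-u\|^2+2\omega h(y)$ is the sum of $\|y\|^2$ and an affine function, and $\nabla\psi(v)=0$ by (2.3). Hence $\|v-b\|^2=\psi(b)-\psi(v)$, which is the identity.

(2) If $h(v)\le0$, then $\phi(a)\le\|\zeta\|\|v-a\|$. Otherwise $\zeta=\lambda(a-v)$, and $\ell(b)\le0$ gives $\phi(a)\le\lambda\|v-a\|\|a-b\|$.

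(3) The equality follows from (1) by expanding $\|v-b\|^2=\|(a-b)-r\|^2$. For $r\ne0$, put $s=\langle r,a-b\rangle/\|r\|^2>0$. We may assume $s\le1$. Since $\|a-b\|\ge s\|r\|$, part (1) gives

$$2s\ge2-\lambda\omega(1-\kappa s^2)\ge1+\kappa s^2.$$

Thus $(1-s)^2\le(1-\kappa)s^2$, that is, $s\ge1/(1+\sqrt{1-\kappa})$. □

The following property is modelled on the weak internal points of Dye and Reich [9, 10].

**Definition 2.2.** Let $\phi(b)\le0$. We say that $\phi$ has *property* (R) *at* $b$ if, whenever

$$a_m\rightharpoonup a,\qquad\zeta_m\in\partial\phi(a_m),\qquad\phi(a_m)\to0,\qquad\langle\zeta_m,a_m-b\rangle\to0,\tag{2.4}$$

there is $\varepsilon>0$ with $\phi\big(b-\varepsilon(a-b)\big)\le0$.

**Lemma 2.2.** *Let $\phi(b)\le0$. Property* (R) *holds at $b$ if $\mu>0$, or if $\phi(b)<0$, or if $\phi(y)=\|Ay\|^2+\langle g,y\rangle+\mathrm{const}$ for some bounded linear operator $A$ and some $g\in X$.*

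*Proof.* Assume (2.4). By (2.2), $0\ge\phi(b)\ge\frac\mu2\|a_m-b\|^2+o(1)$. This is impossible if $\phi(b)<0$, and it gives $a=b$ if $\mu>0$. In the quadratic case, $\phi(b)=\|A(a_m-b)\|^2+o(1)$, so $\phi(b)=0$ and $Aa_m\to Ab$. Since $\phi(a_m)\to0$, also $\langle g,a_m-b\rangle\to0$. Hence $A(a-b)=0$ and $\langle g,a-b\rangle=0$, so $\phi(b-(a-b))=0$. □

**Definition 2.3.** A nonnegative sequence $\{w_n\}$ *dominates* a nonnegative sequence $\{\alpha_n\}$ if (1.5) holds.

The familiar ratio condition $\alpha_n=o(w_n)$ implies domination, but domination also allows $w_n$ to vanish on long intervals. We finish with an averaged form of a well-known lemma on real sequences (cf. [17]).

**Lemma 2.3.** *Let $\{E_n\}$ and $\{\Lambda_n\}$ be bounded and nonnegative, and let*

$$E_{n+1}\le(1-\gamma\alpha_n)E_n+\alpha_n\Lambda_n,$$

*where $\gamma\in(0,1]$, $\alpha_n\in[0,1]$ and $\sum_n\alpha_n=\infty$. Suppose that $\alpha(\{n\in I_m:\Lambda_n>\varepsilon\})\to0$ for every $\varepsilon>0$ and every sequence of intervals with $\min I_m\to\infty$ and $\sup_m\alpha(I_m)<\infty$. Then $E_n\to0$.*

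*Proof.* Fix $A,\varepsilon>0$. For large $m$, let $I_m$ be the shortest interval ending at $m-1$ with $\alpha(I_m)\ge A$. Then $\alpha(I_m)\le A+1$ and $\min I_m\to\infty$. Iterating the inequality over $I_m$ gives

$$E_m\le\exp(-\gamma A)\sup_nE_n+\frac\varepsilon\gamma+\alpha(\{n\in I_m:\Lambda_n>\varepsilon\})\sup_n\Lambda_n.$$

Let $m\to\infty$, and then $A\to\infty$ and $\varepsilon\to0$. □

## 3. Main Result

We number the constraints of (1.1) by $k=1,\dots,N+M$. Put $(\phi_i,L_i)=(c_i,\mathrm{Id})$ for $i\le N$, and $(\phi_{N+j},L_{N+j},\lambda_{N+j})=(q_j,T_j,\varpi_j)$ for $j\le M$. Then $\Omega$ is the intersection of the sets $\Omega_k=\{x\in H:\phi_k(L_kx)\le0\}$.

Let $\phi_k$ be $\mu_k$-strongly convex, with $\mu_k\ge0$. The algorithm does not use the numbers $\mu_k$. Let $\kappa$ be the largest number in $[0,1]$ such that $\kappa\varpi_j\le\mu_{N+j}$ for all $j$. We assume the following.

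(SA1) $\Omega\ne\emptyset$, each $\phi_k$ is real-valued and subdifferentiable everywhere, and $\partial\phi_k$ is bounded on bounded sets.

(SA2) $\lambda_i=0$ for each $i\le N$ with $\mu_i=0$.

(SA3) $\displaystyle\sup_n\rho_n<\bar\rho:=\frac2{1+\sqrt{1-\kappa}}$.

If all $\mu_k$ are positive and $\rho_n\le1$, then (SA2) and (SA3) hold for every choice of the curvature parameters.

As in Moudafi's viscosity method [13], we allow the anchor to be a contraction $V:H\to H$, with constant $\nu\in[0,1)$. Let $z$ be the unique fixed point of $P_\Omega V$. For $V=0$ we have $z=P_\Omega0$.

**Algorithm 1**

**Step 0.** Choose $x_0\in H$ and curvature parameters $\lambda_i,\varpi_j\ge0$. Set $n=0$.

**Step 1.** Choose $\alpha_n\in[0,1)$, $\rho_n\in[0,2)$ and weights $\delta_i^n,\beta_j^n\ge0$ with $\sum_i\delta_i^n=\sum_j\beta_j^n=1$. Define $C^*_{i,n}$ and $Q^*_{j,n}$ by (1.2) and (1.3), replacing an empty set by its centre as in Definition 2.1. Compute

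$$f_n=\sum_{j=1}^M\beta_j^n\|(\mathrm{Id}-P_{Q^*_{j,n}})T_jx_n\|^2,\qquad g_n=\sum_{j=1}^M\beta_j^nT_j^*(\mathrm{Id}-P_{Q^*_{j,n}})T_jx_n,$$

$$\tau_n=\frac{\rho_nf_n}{\max\{1,\|g_n\|\}^2},\qquad y_n=x_n-\tau_ng_n,\qquad u_n=(1-\alpha_n)y_n+\alpha_nVy_n,$$

$$x_{n+1}=\sum_{i=1}^N\delta_i^nP_{C^*_{i,n}}u_n.$$

**Step 2.** Increase $n$ by one and go to Step 1.

**Remark 3.1.** For $V=0$ and $\beta_j^n=\beta_j$, this is iteration (1.4). A constraint with weight zero need not be evaluated, and no output constraint need be evaluated when $\rho_n=0$. In the analysis we select arbitrary subgradients for such constraints.

Our conditions on the parameters involve the *effective weights* $w_{i,n}=\delta_i^n$ and $w_{N+j,n}=\rho_n(\beta_j^n)^2$.

**(B1)** $\sum_n\alpha_n=\infty$.

**(B2)** For every $k$, the sequence $\{w_{k,n}\}_n$ dominates $\{\alpha_n\}$.

For convergence we need any one of the following three hypotheses.

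**(H1)** Each $\phi_k$ has property (R) at $L_kz$.

**(H2)** $H$ is finite-dimensional.

**(H3)** $\inf_{i,n}\delta_i^n>0$ and $\inf_{j,n}\beta_j^n>0$.

By Lemma 2.2, (H1) holds automatically if each constraint is strongly convex, or convex quadratic (possibly affine), or inactive at $z$.

### 3.1. Convergence Analysis

Assume (SA1)–(SA3), and let $\{x_n\}$ be generated by Algorithm 1. By (SA2), we can fix $\kappa_0\in(0,1]$ with $\kappa_0\lambda_i\le\mu_i$ for all $i\le N$.

Apply Lemma 2.1 to $\phi_k$ with $a=L_kx_n$ and $b=L_kz$, taking $u=u_n$ if $k\le N$ and $u=a$ if $k>N$. Denote the resulting quantities by $\zeta_{k,n},v_{k,n},r_{k,n},\omega_{k,n},e_{k,n}$. Put

$$\theta_{i,n}=\delta_i^n,\qquad\theta_{N+j,n}=\tau_n\beta_j^n,\qquad d_{k,n}=\|r_{k,n}\|^2+e_{k,n},\qquad D_n=\sum_k\theta_{k,n}d_{k,n},$$

$$E_n=\|x_n-z\|^2,\qquad\Lambda_n=2\max\{0,\langle Vz-z,u_n-z\rangle\},\qquad R_n(x)=\sum_{k:\,x\notin\Omega_k}\theta_{k,n}\|r_{k,n}\|.$$

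The letter $\Gamma$ denotes positive constants independent of $n$, which may change from line to line. Constants $\Gamma_x$ may also depend on $x$.

**Lemma 3.1.** *The sequences $\{x_n\}$, $\{u_n\}$ and $\{\zeta_{k,n}\}$ are bounded, and there is $\gamma\in(0,1]$ such that, for all $n$, all $k$ and all $x\in H$:*

(1) $E_{n+1}\le(1-\gamma\alpha_n)E_n+\alpha_n\Lambda_n$;

(2) $\gamma D_n-\Gamma\alpha_n\le E_n-E_{n+1}\le2D_n+\Gamma\alpha_n$;

(3) $\|x_{n+1}-x\|^2\le\|x_n-x\|^2+\Gamma_x\big(\alpha_n+R_n(x)\big)$;

(4) $\|u_n-x_n\|^2+\|x_{n+1}-x_n\|^2\le\Gamma(D_n+\alpha_n)$;

(5) $w_{k,n}\|r_{k,n}\|^4\le\Gamma D_n$ *and* $\phi_k(L_kx_n)\le\Gamma\big(\|r_{k,n}\|+\|u_n-x_n\|\big)$.

*Proof.* The algorithm gives

$$x_n-y_n=\sum_{k>N}\theta_{k,n}L_k^*r_{k,n},\qquad u_n-x_{n+1}=\sum_{k\le N}\theta_{k,n}r_{k,n},\tag{3.1}$$

$$\|x_n-y_n\|^2\le\rho_n\tau_nf_n=\rho_n\sum_{k>N}\theta_{k,n}\|r_{k,n}\|^2.\tag{3.2}$$

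Hence, for every $x\in H$,

$$\|y_n-x\|^2\le\|x_n-x\|^2-\sum_{k>N}\theta_{k,n}\Big[2\langle r_{k,n},L_k(x_n-x)\rangle-\rho_n\|r_{k,n}\|^2\Big].\tag{3.3}$$

Put $\sigma=1-\sup_n\rho_n/\bar\rho\in(0,1]$. If $x\in\Omega_k$, Lemma 2.1(3) shows that the bracket is at least $2\sigma\langle r_{k,n},L_k(x_n-x)\rangle\ge0$. It also shows that

$$\tfrac12d_{k,n}\le\langle r_{k,n},L_k(x_n-z)\rangle\le d_{k,n},\qquad k>N.\tag{3.4}$$

With $D_n'=\sum_{k>N}\theta_{k,n}d_{k,n}$, we obtain

$$\|y_n-z\|^2\le E_n-\sigma D_n'.\tag{3.5}$$

If $i\le N$ and $x\in C_i$, then Lemma 2.1(1) and $\mu_i\ge\kappa_0\lambda_i$ give

$$\|v_{i,n}-x\|^2\le\max\big\{\|u_n-x\|^2,\ (1-\kappa_0)\|x_n-x\|^2\big\}.\tag{3.6}$$

Since $V$ is a contraction, (3.5) gives

$$\|u_n-z-\alpha_n(Vz-z)\|\le\big(1-(1-\nu)\alpha_n\big)\|x_n-z\|.\tag{3.7}$$

By (3.6) and (3.7), $\|x_{n+1}-z\|\le\max\{\|x_n-z\|,\|Vz-z\|/(1-\nu)\}$. Thus $\{x_n\}$ is bounded. By (3.4)–(3.7) and (SA1), so are $\{y_n\}$, $\{u_n\}$, $\{r_{k,n}\}$, $\{g_n\}$ and $\{\zeta_{k,n}\}$. In particular, $\|u_n-y_n\|\le\Gamma\alpha_n$. We take $\gamma=\min\{1-\nu,\sigma\kappa_0/6\}$.

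**(1)** From (3.7) and $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we get $\|u_n-z\|^2\le(1-\gamma\alpha_n)E_n+\alpha_n\Lambda_n$. Now use (3.6), $\gamma\alpha_n\le\kappa_0$ and the convexity of $\|\cdot\|^2$.

**(2)** Fix $i\le N$, and put $\chi=\lambda_i\omega_{i,n}\in[0,1]$ and $W=\sigma D_n'+\|r_{i,n}\|^2$. Lemma 2.1(1) and (3.5) give

$$\kappa_0\chi E_n\le2e_{i,n},\qquad(1-\chi)W+2e_{i,n}\le E_n-\|v_{i,n}-z\|^2+\Gamma\alpha_n.$$

By (3.5), $\sigma D_n'\le E_n$. By (3.6),

$$\|r_{i,n}\|^2\le4\max\{\|u_n-z\|^2,E_n\}\le4E_n+\Gamma\alpha_n.$$

Thus $\chi W\le10e_{i,n}/\kappa_0+\Gamma\alpha_n$, and

$$W+e_{i,n}\le\frac6{\kappa_0}\big((1-\chi)W+2e_{i,n}\big)+\Gamma\alpha_n\le\frac6{\kappa_0}\big(E_n-\|v_{i,n}-z\|^2\big)+\Gamma\alpha_n.$$

Averaging with the weights $\delta_i^n$ gives $\sigma D_n\le(6/\kappa_0)(E_n-E_{n+1})+\Gamma\alpha_n$, which proves the lower bound.

For the upper bound, Lemma 2.1(1) yields

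$$2\langle r_{i,n},u_n-z\rangle=(2-\chi)\|r_{i,n}\|^2+2e_{i,n}+\chi\big(\|u_n-z\|^2-E_n\big)\le2d_{i,n}+\Gamma\alpha_n.$$

Together with (3.1) and (3.4), this gives

$$E_{n+1}\ge\|u_n-z\|^2-2(D_n-D_n')-\Gamma\alpha_n,\qquad\|y_n-z\|^2\ge E_n-2D_n'.$$

The upper bound follows, since $\|u_n-y_n\|\le\Gamma\alpha_n$.

**(3)** For $k>N$ with $x\notin\Omega_k$, the bracket in (3.3) is at least $-\Gamma_x\|r_{k,n}\|$. For $i\le N$ with $x\notin C_i$, we use $\|v_{i,n}-x\|^2\le\|u_n-x\|^2+\Gamma_x\|r_{i,n}\|$ in place of (3.6). Therefore

$$\begin{aligned}\|y_n-x\|^2&\le\|x_n-x\|^2+\Gamma_xR_n(x),\\ \|x_{n+1}-x\|^2&\le\max\big\{\|u_n-x\|^2,(1-\kappa_0)\|x_n-x\|^2\big\}+\Gamma_xR_n(x),\end{aligned}\tag{3.8}$$

and (3) follows.

**(4)** By (3.1) and (3.2), $\|x_n-y_n\|^2\le2D_n$ and $\|u_n-x_{n+1}\|^2\le D_n$. Combine these with $\|u_n-y_n\|\le\Gamma\alpha_n$.

**(5)** We have $w_{k,n}\|r_{k,n}\|^2\le\Gamma\theta_{k,n}$. For $k\le N$ this holds because $\{r_{k,n}\}$ is bounded. For $k=N+j$ it holds because $f_n\ge\beta_j^n\|r_{k,n}\|^2$ and $\{g_n\}$ is bounded. This proves the first inequality. The second follows from Lemma 2.1(2). □

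Call a sequence of intervals $\{I_m\}$ *quiet* if $D(I_m)+\alpha(I_m)\to0$. The lengths of these intervals may be unbounded.

**Lemma 3.2.** *Let $\{I_m\}$ be quiet, let $s_m\le t_m$ belong to $I_m$, and suppose that $x_{s_m}\rightharpoonup p$ and $x_{t_m}\rightharpoonup p'$.*

(1) *If $r_{k,s_m}\to0$, then $p\in\Omega_k$.*

(2) *If $x\in H$ and $\sum_{s_m<n<t_m}R_n(x)\to0$, then*

$$\limsup_{m\to\infty}\big(\|x_{t_m}-x\|^2-\|x_{s_m}-x\|^2\big)\le0\qquad\text{and}\qquad\langle p'-p,x-z\rangle\ge0.$$

*Proof.* Part (1) follows from Lemma 3.1(4), (5) and weak lower semicontinuity. For the first inequality of (2), sum Lemma 3.1(3) over $s_m<n<t_m$ and use $x_{s_m+1}-x_{s_m}\to0$. Next,

$$\|x_{t_m}-x\|^2-\|x_{s_m}-x\|^2=E_{t_m}-E_{s_m}-2\langle x_{t_m}-x_{s_m},x-z\rangle,$$

and $E_{t_m}-E_{s_m}\to0$ by Lemma 3.1(2). This gives the second inequality. □

The next lemma makes the order of the constraints irrelevant. Its induction on the number of constraints follows an idea of Amemiya and Ando [2].

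**Lemma 3.3.** *Assume* (H1) *or* (H2). *If the intervals $I_m=[s_m,t_m]$ form a quiet sequence, $x_{s_m}\rightharpoonup p$ and $x_{t_m}\rightharpoonup p'$, then $p=p'$.*

*Proof.* Choose $\varepsilon_m>0$ with $\varepsilon_m\to0$ and $D(I_m)\le\varepsilon_m^2$. Call the constraint $k$ *free* at $n\in I_m$ if

$$d_{k,n}<\varepsilon_m\|r_{k,n}\|.$$

This implies $0<\|r_{k,n}\|<\varepsilon_m$. After passing to a subsequence, the set $S$ of constraints that are free at some $n$ with $s_m<n<t_m$ does not depend on $m$. We use induction on $|S|$, over all such sequences $\{I_m\}$ and $\{\varepsilon_m\}$. For $S=\emptyset$, the argument below does not use the induction hypothesis.

Put $\Omega_S=\bigcap_{k\in S}\Omega_k$, with $\Omega_\emptyset=H$. If $x\in\Omega_S$, then only constraints outside $S$ occur in $R_n(x)$. Hence

$$\sum_{s_m<n<t_m}R_n(x)\le D(I_m)/\varepsilon_m\to0,$$

and Lemma 3.2(2) applies to every $x\in\Omega_S$.

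Let $k\in S$, and let $n_m$ and $n_m'$ be the first and last indices strictly between $s_m$ and $t_m$ at which $k$ is free. Only constraints in $S\setminus\{k\}$ are free strictly inside $[s_m,n_m]$ or $[n_m',t_m]$. Applying the induction hypothesis to weakly convergent subsequences, we obtain $x_{n_m}\rightharpoonup p$ and $x_{n_m'}\rightharpoonup p'$. By Lemma 3.2(1), $p,p'\in\Omega_k$. Thus $p,p'\in\Omega_S$.

Under (H2), both sequences converge in norm. The first inequality of Lemma 3.2(2), with $x=p$, then gives $p'=p$.

Assume (H1). Let $k\in S$, and use the notation of Lemma 2.1 for the constraint $k$ at the step $n_m$. By (2.3), $0<\|r\|\le\Gamma\omega$. Since $k$ is free,

$$h(v)-\ell(b)=e/\omega\le\Gamma\varepsilon_m.$$

As $h(v)\ge0\ge\ell(b)$, both numbers tend to zero. Moreover $v-a\to0$ by Lemma 3.1(4), and the subgradients are bounded. Hence $\phi_k(a)\to0$ and $\langle\zeta,a-b\rangle=\phi_k(a)-\ell(b)\to0$.

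Since $a=L_kx_{n_m}\rightharpoonup L_kp$, property (R) and convexity show that $z-\varepsilon(p-z)\in\Omega_k$ for all small $\varepsilon>0$. Using $n_m'$ gives the same conclusion for $p'$. Thus, for small $\varepsilon>0$, the four points

$$p,\qquad z-\varepsilon(p-z),\qquad p',\qquad z-\varepsilon(p'-z)$$

lie in $\Omega_S$. Lemma 3.2(2) gives $\langle p'-p,p-z\rangle=0=\langle p'-p,p'-z\rangle$. Subtracting yields $p=p'$. □

Now assume (B1) and (B2). They imply $\sum_nw_{k,n}=\infty$ for every $k$. We can therefore partition the nonnegative integers into consecutive intervals $J_0,J_1,\dots$, called *blocks*, each as short as possible subject to $w_k(J_l)\ge1$ for all $k$. Since $w_{k,n}\le2$, minimality gives $\min_kw_k(J_l)\le3$. By (B2),

$$\alpha(J_l)\to0.\tag{3.9}$$

For a fixed $\varepsilon>0$, call an index $n$ *bad* if $\Lambda_n>\varepsilon$, and call a block *bad* if it contains a bad index.

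**Lemma 3.4.** *Assume* (B1), (B2) *and one of* (H1)–(H3). *If $\{I_m\}$ is quiet, then the number of bad blocks contained in $I_m$ does not tend to infinity.*

*Proof.* Suppose that it does. Then $Vz\ne z$. If $n_m\in I_m$ are bad and $x_{n_m}\rightharpoonup p$, then $2\langle Vz-z,p-z\rangle\ge\varepsilon$ by Lemma 3.1(4). By (2.1),

$$\operatorname{dist}(p,\Omega)\ge\varepsilon':=\frac{\varepsilon}{2\|Vz-z\|}.\tag{3.10}$$

Assume first (H1) or (H2). Choose a bad block in $I_m$ and a bad index $n_m$ in it. Along a subsequence, $x_{n_m}\rightharpoonup p$. For each $k$, Lemma 3.1(5) provides an index $n_m'$ in the same block with $\|r_{k,n_m'}\|^4\le\Gamma D(I_m)\to0$. By Lemma 3.3, every weak cluster point of $\{x_{n_m'}\}$ equals $p$. Lemma 3.2(1) gives $p\in\Omega_k$. Hence $p\in\Omega$, contrary to (3.10).

Now assume (H3). By Lemmas 3.1(5) and 3.2(1), all weak limits along indices in $I_m$ belong to $C=\bigcap_iC_i$. Choose $\varepsilon_m>0$ with $\varepsilon_m\to0$ and $D(I_m)/\varepsilon_m^4\to0$. Call $n\in I_m$ *marked* if $f_n\le\varepsilon_m^2$. By (H3) and Lemma 3.2(1), weak limits along marked indices belong to $\Omega$.

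We have $\rho_nf_n^2\le\Gamma\tau_nf_n\le\Gamma D_n$ and $\rho(J_l)\ge1$. So, for large $m$, every block in $I_m$ contains a marked index. If $n\in I_m$ is unmarked and $x\in C$, then

$$R_n(x)\le\tau_n\sqrt{f_n}\le\tau_nf_n/\varepsilon_m\le D_n/\varepsilon_m.$$

Consequently, Lemma 3.2(2) applies with $x=p$ if no marked index lies strictly between $s_m$ and $t_m$. It also applies with $x=p$ if $p\in\Omega$, because then $R_n(p)=0$. In both cases it yields

$$\|p'-z\|^2\ge\|p-z\|^2+\|p'-p\|^2.\tag{3.11}$$

Fix an integer $K$. For large $m$, we can choose indices $s_m^1<n_m^1<\dots<s_m^K<n_m^K$ in $I_m$ such that $s_m^1$ is marked, each $n_m^l$ is bad, and $s_m^{l+1}$ is the first marked index after $n_m^l$. Along a subsequence, $x_{s_m^l}\rightharpoonup p_l\in\Omega$ and $x_{n_m^l}\rightharpoonup p_l'$ for all $l$. By (3.10) and (3.11),

$$\|p_{l+1}-z\|^2\ge\|p_l'-z\|^2\ge\|p_l-z\|^2+(\varepsilon')^2,\qquad l<K.$$

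Thus $(K-1)(\varepsilon')^2\le\sup_nE_n$ for every $K$, which is impossible. □

**Theorem 3.1.** *Assume* (SA1)–(SA3), (B1), (B2) *and one of* (H1)–(H3). *Then every sequence generated by Algorithm 1 converges strongly to $z=P_\Omega Vz$. In particular, the conclusion holds under* (SA1), (SA3), (B1) *and* (B2) *whenever all $\mu_k$ are positive.*

*Proof.* Fix $\varepsilon>0$, and let $I_m$ be intervals with $\min I_m\to\infty$ and $\sup_m\alpha(I_m)<\infty$. By Lemma 3.1(2), $D(I_m)+\alpha(I_m)\le A$ for some constant $A$.

The number of bad blocks contained in $I_m$ is bounded. Otherwise, after passing to a subsequence and relabelling, $I_m$ contains at least $m^2$ bad blocks. Split $I_m$ into $m$ intervals, each containing at least $m$ bad blocks. One of them, say $I_m'$, satisfies $D(I_m')+\alpha(I_m')\le A/m$. The sequence $\{I_m'\}$ contradicts Lemma 3.4.

At most two blocks meet $I_m$ without being contained in it. Hence the bad indices of $I_m$ lie in a bounded number of blocks, and (3.9) gives $\alpha(\{n\in I_m:\Lambda_n>\varepsilon\})\to0$. Lemmas 3.1(1) and 2.3 now show that $E_n\to0$. □

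**Remark 3.2.** In [16, Theorem 3.1] one has $V=0$ and $\lambda_k=\mu_k$, so $\bar\rho=2$. Hypothesis (H3) holds there, and (B2) follows from $\alpha_n\to0$, because the effective weights are bounded away from zero. That theorem is therefore a special case of Theorem 3.1. Its proof in [16] uses $x_{n+1}\in C^*_{i,n}$ for all $i$, which may fail when $N>1$. The proof above does not need this inclusion.

We turn to the converse. Call a constraint *essential* if deleting it changes the minimum-norm solution.

**Theorem 3.2.** *Let $V=0$.*

(1) *Assume* (SA1)–(SA3) *and $\alpha_n\to0$, and suppose that some sequence generated by Algorithm 1 converges strongly to $P_\Omega0$. If $C_i$ is essential, then $\{\delta_i^n\}$ dominates $\{\alpha_n\}$. If $Q_j$ is essential, then $\{\rho_n\beta_j^n\}$ dominates $\{\alpha_n\}$.*

(2) *Fix $N$, $M$ and all parameters of Algorithm 1, with $\sup_n\rho_n<2$. Suppose that the iterates starting at $x_0=1$ converge to $P_\Omega0$ for every consistent problem in which all spaces are $\mathbb R$, $T_j=\mathrm{Id}$, and each $\phi_k$ is a quadratic with modulus $\mu_k>\lambda_k$. Then* (B1) *and* (B2) *hold.*

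*Proof.* **(1)** Let the constraint $k$ be essential, and let $p\ne z$ be the minimum-norm point of $\bigcap_{l\ne k}\Omega_l$. By (2.1), $\langle z,z-p\rangle\ge\Delta:=\|z-p\|^2>0$. By (3.4)–(3.7), we have $y_n\to z$, $u_n\to z$ and $r_{l,n}\to0$ for every $l$. For large $n$, therefore,

$$\|u_n-p\|^2=\|y_n-p\|^2-2\alpha_n\langle y_n,y_n-p\rangle+\alpha_n^2\|y_n\|^2\le\|y_n-p\|^2-\Delta\alpha_n,$$

and also $\kappa_0\|x_n-p\|^2\ge\Delta\alpha_n$. Now (3.8) gives

$$\Delta\alpha_n\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+\Gamma\theta_{k,n}\|r_{k,n}\|.$$

Sum this over $[s,t]$. Since $\|x_n-p\|$ converges and $r_{k,n}\to0$, the sequence $\{\theta_{k,n}\}$ dominates $\{\alpha_n\}$. For $k\le N$ this is the claim. For $k=N+j$, use

$$\theta_{k,n}\le\rho_n\beta_j^nf_n\tag{3.12}$$

and $f_n\to0$.

**(2)** Fix $A>\max_k\lambda_k$. First let every $\phi_k$ be $A(x^2-9)$. All model sets contain $[-3,3]$, so $x_{n+1}=(1-\alpha_n)x_n$. Since $x_n\to0$ and $\alpha_n<1$, condition (B1) follows.

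Next fix $k$, and change only $\phi_k$ to $A(x-1)(x-3)$. Then $z=1$ and the constraint $k$ is essential. Since $x_n\to1$ and $y_n\to1$, the residuals of all other constraints vanish for large $n$. Taking $k=N+1$, we get $x_{n+1}=(1-\alpha_n)y_n$ for large $n$, and so $\alpha_n\to0$.

The proof of (1) now applies for each choice of $k$, so $\{\theta_{k,n}\}$ dominates $\{\alpha_n\}$. For $k\le N$ we have $\theta_{k,n}=w_{k,n}$. For $k=N+j$ and large $n$ we have $f_n=\beta_j^n\|r_{k,n}\|^2\le\beta_j^n$, so $\theta_{k,n}\le w_{k,n}$ by (3.12). This proves (B2). □

Theorems 3.1 and 3.2 together give the exact criterion.

**Corollary 3.1.** *Let $V=0$. Fix $N$, $M$ and the parameters of Algorithm 1, with arbitrary $\lambda_i,\varpi_j\ge0$ and $\sup_n\rho_n<2$. The following are equivalent.*

(1) *For every problem* (1.1) *with all $\mu_k>0$ that satisfies* (SA1) *and* (SA3), *every sequence generated by Algorithm 1 converges strongly to $P_\Omega0$.*

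(2) *Conditions* (B1) *and* (B2) *hold.*

*If $\rho_n\le1$ for all $n$, then* (SA3) *may be omitted from* (1).

**Remark 3.3.** We make no claim for merely convex problems that satisfy none of (H1)–(H3), or for the borderline case $\sup_n\rho_n=\bar\rho$.

## 4. Examples

All examples use $V=0$.

**Example 4.1** (Arbitrary order). Let all constraints be strongly convex and satisfy (SA1). At each step, use one input constraint and at most one output constraint, so that $\delta_i^n,\beta_j^n,\rho_n\in\{0,1\}$. Suppose that the constraint $k$ is used at the infinitely many steps $n_{k,1}<n_{k,2}<\cdots$. Then (B2) says exactly that

$$\sum_{n_{k,l}<n\le n_{k,l+1}}\alpha_n\to0\quad\text{as }l\to\infty,\ \text{for every }k.$$

For $\alpha_n=1/(n+2)$, this means $n_{k,l+1}/n_{k,l}\to1$. Thus an expensive operator may be used only at the steps $\lceil\exp\sqrt l\,\rceil$, that is, $O(\log^2n)$ times in the first $n$ iterations. On the other hand, by Theorem 3.2(1), strong convergence to $P_\Omega0$ fails from every starting point if an essential constraint is used only at the steps $2^l$.

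Every order in which each constraint recurs infinitely often can be accommodated by changing $\{\alpha_n\}$. Put $\alpha_n=1/(l+2)$ at the last index of the block $J_l$, and $\alpha_n=0$ elsewhere. An interval containing $K$ such last indices satisfies $1+w_k(I)\ge K$ for all $k$, so (B1) and (B2) hold. This rule needs no advance knowledge of the order.

**Example 4.2** (Sharpness of (SA3)). Let $0<\kappa<1$ and $\rho_n=\rho\in(\bar\rho,2)$, and put $a=\rho/(2-\rho\kappa)$. On the real line, take $N=M=1$, $T_1=\mathrm{Id}$ and

$$c_1(x)=x^2-(a+1)^2,\quad\lambda_1=2,\qquad q_1(y)=|y|+\frac\kappa2y^2,\quad\varpi_1=1.$$

Then $\Omega=\{0\}$ and $C^*_{1,n}=[-a-1,a+1]$. The set $Q^*_{1,n}$ reduces to its centre whenever

$$(1-\kappa)\big(2|x_n|+\kappa x_n^2\big)>1.$$

At $|x_n|=a$, this inequality is equivalent to $(1-\kappa)\rho^2>(2-\rho)^2$, that is, to $\rho>\bar\rho$. So it holds whenever $\big||x_n|-a\big|\le\varepsilon$, for some $\varepsilon\in(0,\min\{1,a\})$.

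For such $x_n$, we have $g_n=\operatorname{sgn}(x_n)(1+\kappa|x_n|)$ and $\tau_n=\rho$. Hence

$$|x_{n+1}|=(1-\alpha_n)\big(a+(\rho\kappa-1)(|x_n|-a)\big).$$

Take $x_0=a$ and $\alpha_n=\alpha_0/(n+1)$, with $0<\alpha_0\le(1-|\rho\kappa-1|)\varepsilon/(a+\varepsilon)$. By induction, $\big||x_n|-a\big|\le\varepsilon$ for all $n$. Thus $x_n\not\to0$, although all hypotheses of Theorem 3.1 except (SA3) hold.

**Example 4.3** ((SA2) cannot be dropped). Let $H=\mathbb R$, $N=1$, $c_1(x)=|x|$, $\lambda_1=1$ and $x_0=1/2$, with any output constraints that hold at $0$. Then $C^*_{1,n}=\{-x_n\}$ at every step. Hence $x_n=(-1)^n/2$, whatever the other parameters are.

**Example 4.4.** The experiment [16, Example 4.2] uses $\varpi_j=1.08$ for ellipsoids whose defining matrices have smallest eigenvalue $0.1$, together with $\alpha_n=1/(5n+6)$ and $\rho_n=1/(6n+1)$. Both (a) and (b) of Section 1 fail there.

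By Theorem 3.1, the overestimated moduli are harmless, since $\rho_n\le1$. However, $\{\rho_n\beta_j\}$ does not dominate $\{\alpha_n\}$. By Theorem 3.2(1), these parameters cannot give strong convergence to $P_\Omega0$ on any strongly convex problem that satisfies (SA1) and has an essential output constraint. In that experiment $0\in\Omega$, so no constraint is essential. Replacing $\rho_n$ by $(n+1)^{-1/2}$ gives strong convergence on every strongly convex problem that satisfies (SA1).
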